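# On the Learning of Contraction Metrics by Linear System Identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yi and Manchester proposed to learn a contraction metric by fitting a linear model to polynomial observables by least squares, and then solving one Lyapunov equation. The fit is generally inexact at every degree. We ask whether the procedure is nevertheless correct at large degree, and show that the answer depends on how the data are collected. Consider a contracting system of class $C^{2n+9}$ on a regular, compact, forward-invariant set, scaled into the unit cube, with its equilibrium at the origin. Suppose that noise-free data follow trajectories that cover this set, and that they are sampled long and finely enough. Then for every large degree the unconstrained least-squares matrix is Hurwitz, and the learned metric certifies contraction on the whole set. Polynomially many samples in the degree suffice, and time weights yield any rate below the optimal one. Snapshot data can fail, even in infinite quantity. For a contracting cubic system sampled uniformly on a suitable ball in dimension $n\ge3$, the fitted matrix is unstable for every large degree. For a logistic equation and a residual set of sampling densities in a one-parameter family, the procedure returns no contraction metric for infinitely many degrees.

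## I. Introduction

Contraction analysis certifies that the solutions of a nonlinear system approach one another by exhibiting a Riemannian metric that shrinks along the flow [2]. The Koopman approach looks instead for observables that evolve linearly. Yi and Manchester [1] connected the two: if an immersion takes the system to a stable linear one, then a quadratic Lyapunov function of the latter pulls back to a contraction metric.

From this they derived a simple learning method [1, Sec. VII-C]. One takes a vector $w(x)$ of monomials, fits $\dot w\approx\hat Aw$ to data by least squares, solves a Lyapunov equation for $\hat A$, and pulls the solution back through $w$. In [1] the residual of the fit is treated as negligible, and the method is supported by a numerical example. *Does it return a contraction metric once the degree is large enough?*

There are two difficulties. Nothing in the regression asks $\hat A$ to be stable. Moreover, regression controls a mean-square error, whereas the contraction inequality is pointwise and involves second derivatives of the predicted observables over an infinite time horizon.

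The regression is the generator form of extended dynamic mode decomposition (EDMD) [3]. The convergence theory of EDMD covers mean-square prediction over finite horizons [4], finite-data errors [5], and the spectra of analytic expanding maps [6], [7]. These results do not address either difficulty. Spurious eigenvalues are often seen in computations, and have been countered by changing the projection [8], by filtering [9], or by imposing stability as a constraint [10], [11]. Contraction metrics can be computed by a convergent collocation scheme when the vector field and its Jacobian are known [12], [13]. They can also be learned by constrained optimization, with a bound on the probability of violation [14]. We know of no earlier proof that unconstrained linear identification yields a contraction metric when the fit is inexact.

Our contributions are the following.

1. We characterize the data distributions for which no choice of observables produces an unstable eigenvalue. They are the superpositions of entire forward trajectories (Proposition 1).
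2. For sufficiently smooth systems and sufficiently rich finite trajectory data, we prove that the learned metrics converge in $C^1$ to an explicit contraction metric (Theorem 1). No invariant subspace, nonresonance condition or analyticity is needed. A derivative-free variant gives a metric for the sampled system at any fixed sampling period (Proposition 2).
3. We prove that snapshot data can give at least $cN$ unstable eigenvalues at every large degree $N$, and can invalidate the metric for infinitely many $N$ (Theorem 2). The instability occurs even with uniform sampling (Proposition 3).

Several ingredients have precedents. Occupation measures are the dual stability certificates of [15], [16]. Operator Lyapunov equations for Koopman semigroups on weighted spaces are studied in [17]. The telescoping identity behind Proposition 1 also underlies the stability of the autocorrelation method in linear prediction [18]. Offsetting polynomial losses by high-order approximation is classical for spectral methods [19].

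*Notation.* We write $\|\cdot\|_k$ for the $C^k$ norm on the state set $\mathcal X$, and $\langle\cdot,\cdot\rangle_\mu$, $\|\cdot\|_\mu$ for the inner product and norm of $L^2(\mu)$. The space $V_N$ consists of the real polynomials of degree at most $N$ that vanish at the origin. Positive constants $c,C$ may change from line to line and never depend on $N$.

Section II describes the procedure. Sections III and IV treat trajectory data and snapshot data. Section V contains an extension and a discussion, Section VI an example, and Section VII the conclusions. The classical estimates **P1**–**P5** that we use are stated in the Appendix.

## II. Preliminaries

Consider the system
$$\dot x=f(x),\qquad x\in\mathbb R^n, \tag{1}$$
with flow $X(x,t)$, Jacobian $F=\partial f/\partial x$, and Koopman generator $Lg=\nabla g^\top f$.

### A. Contraction Metrics

For a symmetric matrix function $M$, put
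$$\mathcal DM:=\partial_fM+F^\top M+MF .$$
On a compact set, $M$ is a *contraction metric* if $M\succ0$ and $\mathcal DM\prec0$. It certifies the rate $\beta$ if $\mathcal DM\preceq-2\beta M$. For a scalar function $u\in C^2$, differentiation gives
$$\mathcal D(\nabla u\nabla u^\top)=\nabla(Lu)\nabla u^\top+\nabla u\nabla(Lu)^\top. \tag{2}$$

**Assumption 1.** The field $f$ is of class $C^r$, $r\ge2$, near a compact set $\mathcal X\subset(-1,1)^n$, with $0\in\mathcal X$ and $f(0)=0$. In addition:

- **A1** (*contraction*) $\mathcal X$ is forward invariant, $F(0)$ is Hurwitz, and every solution in $\mathcal X$ tends to $0$.
- **A2** (*regular shape*) For some $\delta>0$, the set $\mathcal X$ is a union of compact convex sets that each contain a ball of radius $\delta$, and $\mathcal X\cap\{|x|<\delta\}$ is convex.

Condition **A2** holds for convex bodies, and for smoothly bounded connected domains with $0$ in their interior. On such forward-invariant sets, **A1** follows from the existence of a contraction metric. The inclusion in the unit cube is a choice of units, which must be made before forming the monomials.

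Let $-a_\star$ be the largest real part of an eigenvalue of $F(0)$. Evaluating $\mathcal DM$ at the origin shows that no metric certifies a rate above $a_\star$. We fix
$$0\le\beta<a<a_\star,\qquad a_0:=a-\beta .$$

### B. The Learning Procedure

Let $w=(x^\alpha)_{1\le|\alpha|\le N}$ and $W=\partial w/\partial x$. The data are exact pairs $(x,\dot x)$, and we describe their locations by a measure $\mu$. The procedure is
$$\hat A=\arg\min_A\int|Wf-Aw|^2\,d\mu, \tag{3}$$
$$Q(\hat A+\beta I)+(\hat A+\beta I)^\top Q=-I,\qquad M_N:=W^\top QW. \tag{4}$$
The method of [1] is the case $\beta=0$.

If $\|\cdot\|_\mu$ is a norm on $V_N$, then $\hat A$ is unique. Let $\Pi$ be the orthogonal projection of $L^2(\mu)$ onto $V_N$, and put $L_N:=\Pi L|_{V_N}$. Then $L_N(\xi^\top w)=\xi^\top\hat Aw$, so $L_N$ and $\hat A$ have the same eigenvalues.

### C. Polynomial Observables

We say that a probability measure $\nu$ on $\mathcal X$ *covers* $\mathcal X$ with constant $\kappa$ if
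$$\|g\|_0\le\kappa N^n\|g\|_\nu\qquad\forall g\in V_N. \tag{5}$$
The next lemma is a standard argument on polynomial meshes; compare [20].

**Lemma 1.** Under **A2**,
$$\|g\|_k\le CN^{2k}\|g\|_0,\qquad g\in V_N,\quad k=1,2. \tag{6}$$
Moreover, (5) holds with $\kappa$ depending only on $\mathcal X$ in each of these cases:

- $\nu$ is normalized Lebesgue measure;
- $\nu$ is uniform on the points in $\mathcal X$ of a cubic grid with spacing at most $cN^{-2}$;
- with probability at least $1-p$, $\nu$ is the empirical measure of $m\ge CN^{2n}\log(2N/p)$ independent uniform points.

*Proof.* Apply Markov's inequality **P1** on each convex piece to obtain (6). Now shrink a piece by a factor $cN^{-2}$ about a maximum point of $|g|$. By (6), $|g|\ge\frac12\|g\|_0$ on the resulting set. This set contains a cell of a fixed cubic lattice with spacing comparable to $N^{-2}$.

It therefore suffices that every cell inside $\mathcal X$ have mass at least $cN^{-2n}$. This is clear in the first two cases. In the third it follows from Chernoff's bound and a union bound over $O(N^{2n})$ cells. ∎

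The exact evolution of a monomial, weighted in time, is
$$u_\alpha(t):=e^{\beta t}X(\cdot,t)^\alpha,\qquad \dot u_\alpha=(L+\beta)u_\alpha .$$

**Lemma 2.** Under Assumption 1 there are $\vartheta<1$ and linear operators $J_N$ with values in $V_N$, each continuous for the supremum norm near $\mathcal X$, such that for all $|\alpha|\ge1$ and $t\ge0$,
$$\|u_\alpha\|_2\le C\vartheta^{|\alpha|}e^{-a_0t},\qquad \|u_\alpha-J_Nu_\alpha\|_2+\|\dot u_\alpha-J_N\dot u_\alpha\|_2\le C\varepsilon_N\vartheta^{|\alpha|}e^{-a_0t}. \tag{7}$$
Here $\varepsilon_N=N^{2-r}$. If $f$ is analytic, one may take $\varepsilon_N=e^{-cN}$.

*Proof.* Solutions from a small neighborhood $\mathcal U$ of $\mathcal X$ remain in a cube $[-\vartheta_1,\vartheta_1]^n$ with $\vartheta_1<1$, and tend to $0$ uniformly. Thus $|X(x,t)|\le Ce^{-at}$, and the transition matrices of the variational equation are bounded by $Ce^{-a(t-s)}$. Each higher derivative of the flow solves that equation with a forcing term containing at least two lower derivatives. Induction shows that $X(\cdot,t)$ and $f(X(\cdot,t))$ are $O(e^{-at})$ in $C^r(\mathcal U)$.

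By Leibniz' rule, the $C^r(\mathcal U)$ norms of $u_\alpha$ and $\dot u_\alpha$ are at most
$$C|\alpha|^{r+1}\vartheta_1^{|\alpha|}e^{-a_0t}\le C\vartheta^{|\alpha|}e^{-a_0t},\qquad \vartheta\in(\vartheta_1,1).$$
To define $J_N$, multiply by a cutoff supported in $\mathcal U$ and equal to one near $\mathcal X$, and substitute $x_j=\cos\theta_j$. Apply **P2** with degree at most $N/n$ in each variable. The result is a polynomial in $x$, from which we subtract its value at $0$. Since $\arccos$ is smooth on $(-1,1)$, this proves (7).

For analytic $f$, the same flow estimates hold on a complex neighborhood of $\mathcal X$. In this case let $J_N$ be the $L^2(\mathcal X)$ projection onto $V_N$. By **P3** and (5) for Lebesgue measure, its uniform error is exponentially small. Applying (6) to the differences of consecutive projections and summing gives the $C^2$ estimate. ∎

## III. Main Results for Trajectory Data

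### A. Trajectory Data Exclude Unstable Models, and Conversely

In this subsection only, $w$ may be any finite vector of $C^1$ functions that vanish at $0$ and are linearly independent in $L^2(\mu)$.

**Proposition 1.** Let Assumption 1 hold, and let $\mu$ be a measure on $\mathcal X\setminus\{0\}$ with $\int|x|^2d\mu<\infty$. The following are equivalent.

1. For every $w$, the matrix $\hat A$ has no eigenvalue with positive real part.
2. There is a measure $\nu\ge0$ on $\mathcal X\setminus\{0\}$ such that $\mu=\int_0^\infty X(\cdot,t)_\#\nu\,dt$, where $\#$ denotes the image measure.

*Proof.* Under 2), integration along each trajectory gives
$$2\langle Lg,g\rangle_\mu=\iint\frac{d}{dt}\,g(X(x,t))^2\,dt\,d\nu=-\|g\|_\nu^2 . \tag{8}$$
The integrals converge because $|L(g^2)|\le C|x|^2$. Hence the projected generator is dissipative, which proves 1).

Conversely, 1) applied to a single observable gives $\int L(g^2)\,d\mu\le0$. Let $0\le\psi\in C_c^1(\mathbb R^n\setminus\{0\})$. Take a cutoff $\chi$ that equals one on the support of $\psi$ and vanishes near $0$. Choosing $g=\chi\sqrt{\psi+\epsilon}$ and letting $\epsilon\to0$ yields $-\int L\psi\,d\mu\ge0$. This positive functional of $\psi$ is represented by a measure $\nu$ on $\mathcal X\setminus\{0\}$.

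For $\varphi\in C^1_c(\mathbb R^n\setminus\{0\})$, the function $\psi=\int_0^\infty\varphi(X(\cdot,t))\,dt$ is $C^1$ near $\mathcal X$, vanishes near $0$, and satisfies $L\psi=-\varphi$. Thus $\int\varphi\,d\mu=\int\psi\,d\nu$, which is 2). ∎

**Remark 1.** Identity (8) uses only the decay of the recorded solutions. A stable fit is therefore no evidence of contraction away from them, and a coverage condition is needed.

### B. Trajectory Data Yield a Contraction Metric

Take initial states $x_1,\dots,x_m\in\mathcal X$, a sampling period $h$, and a duration $T=Kh$. Set
$$\nu=\frac1m\sum_{i=1}^m\delta_{x_i},\qquad \mu=\frac hm\sum_{i=1}^m\sum_{k=0}^{K-1}e^{2\beta kh}\,\delta_{X(x_i,kh)} . \tag{9}$$
For $\beta=0$, problem (3) is ordinary least squares on the samples. The limit of the learned metrics will be
$$M_\infty:=\sum_{|\alpha|\ge1}\int_0^\infty\nabla u_\alpha(t)\nabla u_\alpha(t)^\top dt, \tag{10}$$
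an integral of the type used in converse theorems [12].

**Theorem 1.** Let Assumption 1 hold with $r\ge2n+9$, and fix $\kappa>0$. There are $c,C,N_0>0$ with the following property. Suppose that $N\ge N_0$ and that the data (9) satisfy

- **D1** (*coverage*) $\nu$ satisfies (5);
- **D2** (*duration*) $e^{-2a_0T}\le cN^{-2n-8}$;
- **D3** (*sampling period*) $h\le cN^{-2n-8}$.

Then $\hat A$ is unique, $\hat A+\beta I$ is Hurwitz, and everywhere on $\mathcal X$,
$$cI\preceq M_N\preceq CI,\qquad \mathcal DM_N\preceq-2\beta M_N-\tfrac12I . \tag{11}$$
Moreover, $\|M_N-M_\infty\|_1\le CN^{2n+8-r}$. If $f$ is analytic, then $\|M_N-M_\infty\|_1\le Ce^{-cN}$.

*Proof.* We first establish a sampled form of (8). By **A2**, every $C^1$ function with $g(0)=0$ satisfies $|g(x)|+|Lg(x)|\le C|x|\,\|g\|_1$ on $\mathcal X$. Summing along trajectories gives
$$\|g\|_\mu+\|Lg\|_\mu\le C\|g\|_1. \tag{12}$$
Together with (5) and (6), this implies
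$$\|g\|_\mu\le CN^{n+2}\|g\|_\nu,\qquad\|g\|_2\le CN^{n+4}\|g\|_\nu,\qquad g\in V_N. \tag{13}$$

For $g\in V_N$, put $\psi_i(t)=e^{2\beta t}g(X(x_i,t))^2$. Each of $g$, $Lg$ and $L^2g$ is bounded by $C|x|\,\|g\|_2$, so
$$|\psi_i(t)|+|\psi_i''(t)|\le C\|g\|_2^2\,e^{-2a_0t}. \tag{14}$$
The Riemann sum $h\sum_{k<K}\psi_i'(kh)$ differs from $\psi_i(T)-\psi_i(0)$ by at most $h\int_0^T|\psi_i''|$. Averaging over $i$ gives
$$2\langle(L+\beta)g,g\rangle_\mu\le-\|g\|_\nu^2+C\big(h+e^{-2a_0T}\big)\|g\|_2^2 .$$
By (13), **D2** and **D3** with $c$ small enough,
$$2\langle(L+\beta)g,g\rangle_\mu\le-\tfrac12\|g\|_\nu^2,\qquad g\in V_N. \tag{15}$$
If $\|g\|_\mu=0$, then (15) and (5) force $g=0$, so $\hat A$ is unique. Since $\langle Lg,g\rangle_\mu=\langle L_Ng,g\rangle_\mu$, inequality (15) is a strict Lyapunov inequality for $L_N+\beta$. Hence $\hat A+\beta I$ is Hurwitz.

The integral formula for the solution of (4) now gives
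$$M_N=\sum_{1\le|\alpha|\le N}\int_0^\infty\nabla\hat u_\alpha\nabla\hat u_\alpha^\top dt,\qquad \hat u_\alpha(t):=e^{t(L_N+\beta)}x^\alpha . \tag{16}$$

Next we compare $\hat u_\alpha$ with $u_\alpha$ over the whole time axis. The polynomial $E=\hat u_\alpha-J_Nu_\alpha$ satisfies
$$\dot E=(L_N+\beta)E+\Pi\varrho,\qquad \varrho:=(L+\beta)(J_Nu_\alpha-u_\alpha)+(\dot u_\alpha-J_N\dot u_\alpha).$$
By (7) and (12),
$$\|E(0)\|_\mu\le C\varepsilon_N\vartheta^{|\alpha|},\qquad\|\varrho(t)\|_\mu\le C\varepsilon_N\vartheta^{|\alpha|}e^{-a_0t}.$$
From (15), (13) and Young's inequality,
$$\frac d{dt}\|E\|_\mu^2\le-\tfrac12\|E\|_\nu^2+2\|\varrho\|_\mu\|E\|_\mu\le-\tfrac14\|E\|_\nu^2+CN^{2n+4}\|\varrho\|_\mu^2 .$$
Integration bounds $\int_0^\infty\|E\|_\nu^2\,dt$ by $CN^{2n+4}\varepsilon_N^2\vartheta^{2|\alpha|}$. Using the second inequality of (13), and (7) once more, we obtain
$$\int_0^\infty\|\hat u_\alpha-u_\alpha\|_2^2\,dt\le C\big(N^{2n+6}\varepsilon_N\big)^2\vartheta^{2|\alpha|}. \tag{17}$$

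The series $\sum_\alpha\vartheta^{2|\alpha|}$ converges, and $N^{2n+6}\varepsilon_N\to0$. By (7), the expression (10) converges in $C^1$. Comparing it with (16) by the Cauchy–Schwarz inequality gives
$$\|M_N-M_\infty\|_1\le CN^{2n+6}\varepsilon_N+C\sum_{|\alpha|>N}\vartheta^{2|\alpha|}.$$
This proves both convergence rates.

Finally, (2) shows that $(\mathcal D+2\beta)(\nabla u_\alpha\nabla u_\alpha^\top)$ is the time derivative of $\nabla u_\alpha\nabla u_\alpha^\top$. Therefore
$$(\mathcal D+2\beta)M_\infty=-\sum_{|\alpha|\ge1}\nabla x^\alpha(\nabla x^\alpha)^\top\preceq-I .$$
The terms with $|\alpha|=1$ in (10) also give $M_\infty\succeq\int_0^1(\partial X/\partial x)^\top(\partial X/\partial x)\,dt\succ0$. Since $\mathcal X$ is compact, convergence in $C^1$ yields (11) for large $N$. ∎

**Remark 2.** By Lemma 1, it suffices to use $O(N^{2n})$ trajectories of duration $O(\log N)$, so the number of samples is polynomial in $N$. We have not optimized the exponents. Since $\beta<a_\star$ is arbitrary, the weights in (9) give access to every rate below the optimal one.

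## IV. Main Results for Snapshot Data

Now let $\mu$ be a fixed probability distribution. This is the limit of infinitely many independent snapshots $(x,\dot x)$. We take $\beta=0$ and study
$$\dot x=-x+\frac{x^2}b,\qquad x\in[0,1],\qquad d\mu=(\gamma+1)x^\gamma dx . \tag{18}$$
For $b>1$, the analytic observable $\phi=x/(b-x)$ satisfies $\dot\phi=-\phi$ and $\phi'>0$. The system is therefore contracting in the metric $(\phi')^2$.

In this section $w$ may be any basis of $V_N$ chosen independently of $\gamma$. In particular, the result holds after scaling the interval into $(-1,1)$.

**Theorem 2.** Let $1<b<9/8$, and put $\gamma_b:=(9-8b)^{-1/2}-1$.

1. For every $\gamma>\gamma_b$ there is $c>0$ such that, for all large $N$, the matrix $\hat A$ has at least $cN$ eigenvalues with real part at least $c$. In particular, (4) has no solution $Q\succ0$.
2. For every $\gamma$ in a residual subset of $(\gamma_b,\infty)$, there are infinitely many $N$ for which no symmetric solution $Q$ of (4) gives $\mathcal DM_N\le0$ on $[0,1]$.

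Part 2 needs its own proof, because an indefinite $Q$ could still pull back to a contraction metric.

### A. A Contour Integral for the Eigenvalues

Define
$$P(x):=\sqrt{\pi N}\,x\,P_N^{(\gamma+2,0)}(1-2x),$$
where $P_N^{(\gamma+2,0)}$ is the Jacobi polynomial. Then $P$ spans the orthogonal complement of $V_N$ in $V_{N+1}$. Since $LV_N\subset V_{N+1}$, every residual $Lg-L_Ng$ is a multiple of $P$.

Introduce the variable $\tau$ by $x=b/(1+e^{-\tau})$, so that $L=-d/d\tau$. The function $x(\tau)$ has a simple pole at $i\pi$. For a contour $\Gamma$ that encircles this pole once and no other, put
$$\Lambda_\lambda(g):=\oint_\Gamma g(x(\tau))\,e^{\lambda\tau}d\tau .$$
Integration by parts gives $\Lambda_\lambda(Lg)=\lambda\Lambda_\lambda(g)$, and $\Lambda_\lambda(x)\ne0$. If $\Lambda_\lambda(P)=0$, then $\Lambda_\lambda$ is a left eigenvector of $L_N$. Thus
$$\Lambda_\lambda(P)=0\quad\Longrightarrow\quad\lambda\text{ is an eigenvalue of }\hat A. \tag{19}$$

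Write $1-2x=\cos\theta$ and $s=d\theta/d\tau$. With $z=e^\tau$ and $\eta=b-1$,
$$s^2=\frac{x(b-x)^2}{b^2(1-x)}=\frac{bz}{(1+z)^2(1-\eta z)} . \tag{20}$$
On $0<x<1$ we take $\theta\in(0,\pi)$, so that $s>0$. The critical points of $s$ are the simple roots of $2x^2-3x+b$, namely
$$x_\pm=\tfrac14\big(3\pm\sqrt{9-8b}\big).$$
The function $s$ rises from $0$ to a local maximum $s_{\max}$ at $x_-$, falls to a local minimum $s_{\min}$ at $x_+$, and then rises to infinity. Let $\tau_+$ correspond to $x_+$. Since $x_+>b/2$, we have $\tau_+>0$.

For complex $x$, put $G=|\operatorname{Im}\theta|$. This is the Green function of $[0,1]$.

**Lemma 3.** The contour $\Gamma$ can be chosen as a real segment $[-\tau_0,\tau_+]$ followed by a path in the upper half-plane, such that the path meets the real axis only at its ends, at right angles, and
$$G\le s_{\min}\operatorname{Im}\tau\quad\text{on }\Gamma. \tag{21}$$
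The number $\tau_0$ may be taken arbitrarily large.

*Proof.* For $0<\ell\le s_{\min}$, the equation $s^2=\ell^2$ is a cubic in $z$. Its roots have sum $\Sigma=1/\eta-2$ and product $1/\eta$. At $\ell=s_{\min}$ it has the double root $e^{\tau_+}$ and a smaller positive root $z_0<\Sigma/3$.

As $\ell$ decreases to $0$, the root $z_0$ decreases to $0$ and the other two are nonreal. The one in the upper half-plane satisfies
$$|z|^2=\frac1{\eta z_0},\qquad\cos\arg z=\tfrac12(\Sigma-z_0)\sqrt{\eta z_0}.$$
The last expression is increasing in $z_0$ on $(0,\Sigma/3)$. Hence $\tau=\log z$ traces an arc from $\tau_+$ along which $\operatorname{Re}\tau$ increases to infinity and $\operatorname{Im}\tau$ increases to $\pi/2$. The arc starts vertically, because $\tau_+$ is a nondegenerate critical point of $s$. Along it $s$ is real with $|s|\le s_{\min}$, so
$$|dG|\le s_{\min}\,|d\operatorname{Im}\tau|. \tag{22}$$

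By (20), we have $|s|\le s_{\min}$ on $|\operatorname{Re}\tau|\ge\tau_0$ for large $\tau_0$. Follow the arc until $\operatorname{Re}\tau=\tau_0$. Then proceed along straight segments through $\tau_0+2\pi i$ and $-\tau_0+2\pi i$ to $-\tau_0$. With the real segment, this path encloses only the pole $i\pi$.

We have $G=0$ on the real segment, and (22) holds on the arc and on both vertical sides. On the top side, $x$ is real, positive and increasing in $\operatorname{Re}\tau$, so $G$ is largest at the right corner. This proves (21). ∎

For $\omega\in(s_{\min},s_{\max})$, let $x_1<x_2<x_3$ be the solutions of $s=\omega$ in $(0,1)$, with corresponding values $\tau_j$. Define
$$\sigma(\omega,\gamma):=\frac1{2(\tau_2-\tau_1)}\log\frac{x_2^{\gamma+1}(x_3-x_2)}{x_1^{\gamma+1}(x_3-x_1)} . \tag{23}$$

**Lemma 4.** Let $\omega$ range over a compact subset of $(s_{\min},s_{\max})$. There are uniformly bounded numbers $\zeta_N=\zeta_N(\omega,\gamma)$, with $\operatorname{Re}\zeta_N=\sigma(\omega,\gamma)$, such that for every small $d>0$ and all large $N$ the disc
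$$|\lambda-iN\omega-\zeta_N|<d$$
contains exactly one zero of $\Lambda_\lambda(P)$.

*Proof.* Put $\lambda=iN\omega+\zeta$, with $\zeta$ in a compact set.

By **P5**, there is an integer $j$ such that $x^j(1-x)P(x)$ is bounded on $[0,1]$ uniformly in $N$. Also, $P$ itself is bounded there by a power of $N$. By **P4** and (21), on the nonreal part of $\Gamma$ we have
$$|Pe^{\lambda\tau}|\le Ce^{-N(\omega-s_{\min})\operatorname{Im}\tau}$$
near the two ends, and the same bound times a power of $N$ elsewhere. That part of $\Gamma$ therefore contributes $O(1/N)$.

On the real segment, **P5** gives
$$P=q(x)\cos\big(N\theta+\chi_\gamma(\theta)\big)+O(1/N),\qquad q(x):=x^{-\gamma/2-1/4}(1-x)^{-1/4},$$
where $\chi_\gamma$ is real, smooth in $(\gamma,\theta)$, and independent of $N$. Split the cosine into two exponentials. The phase $\omega\tau+\theta$ has no stationary point. The phase $\omega\tau-\theta$ has exactly two on the segment, $\tau_1$ and $\tau_2$, and both are interior and nondegenerate. Stationary phase yields, uniformly in $\omega$ and $\zeta$,
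$$\sqrt{2N/\pi}\;\Lambda_\lambda(P)=\sum_{j=1}^2B_je^{i\varphi_{j,N}}e^{\zeta\tau_j}+O(N^{-1/2}),\qquad B_j=\frac{q(x_j)}{|s'(\tau_j)|^{1/2}} . \tag{24}$$
Here $s'=ds/d\tau$. The phases $\varphi_{j,N}$ are real, do not depend on $\zeta$, and depend on $\gamma$ only through $\chi_\gamma$.

To compute $B_j$, write
$$s^2-\omega^2=\frac{H(x)}{b^2(1-x)},\qquad H(x)=(x-x_1)(x-x_2)(x-x_3).$$
Differentiate, and use $dx/d\tau=\omega\sqrt{x_j(1-x_j)}$ at $x_j$. This gives
$$|s'(\tau_j)|=\frac{|H'(x_j)|}{2b^2}\sqrt{\frac{x_j}{1-x_j}},\qquad B_j^{-2}=\frac{x_j^{\gamma+1}|H'(x_j)|}{2b^2}.$$
Consequently $B_1/B_2=e^{\sigma(\tau_2-\tau_1)}$. The sum in (24) thus equals
$$B_1e^{i\varphi_{1,N}}e^{\zeta\tau_1}\big(1-e^{(\zeta-\zeta_N)(\tau_2-\tau_1)}\big),$$
where $\operatorname{Re}\zeta_N=\sigma$ and $\operatorname{Im}\zeta_N$ is determined modulo $2\pi/(\tau_2-\tau_1)$. Choose a bounded representative. On a small circle about $\zeta_N$, the modulus of this sum is bounded below independently of $N$. Rouché's theorem completes the proof. ∎

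### B. Snapshot Data Can Give Unstable Models

*Proof of Theorem 2, part 1.* By (20), $x_1+x_2+x_3=2b$. As $\omega\uparrow s_{\max}$, both $x_1$ and $x_2$ tend to $x_-$, and
$$x_3-x_-\to2b-3x_-=x_-\sqrt{9-8b}.$$
The logarithmic derivative of $x\mapsto x^{\gamma+1}(x_3-x)$ on $[x_1,x_2]$ therefore tends to
$$\frac1{x_-}\Big(\gamma+1-\frac1{\sqrt{9-8b}}\Big)=\frac{\gamma-\gamma_b}{x_-}>0 .$$
Hence $\sigma$ is bounded below by a positive constant on some compact interval of values of $\omega$. Choose points of this interval at spacing $C/N$, with $C$ so large that the discs in Lemma 4 are disjoint. For small $d$, each disc contains by (19) an eigenvalue whose real part is bounded below by a positive constant. ∎

### C. Snapshot Data Can Give Invalid Metrics

**Lemma 5.** Fix $N$, and suppose that $\hat A$ has an eigenvalue on the imaginary axis at $\gamma=\gamma_*$. Then, for all $\gamma$ near $\gamma_*$, no symmetric solution of (4) gives $\mathcal DM_N\le0$ on $[0,1]$.

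*Proof.* Suppose instead that such solutions $Q_j$ exist for a sequence $\gamma_j\to\gamma_*$. At $\gamma_*$, an eigenvector $\xi$ for the imaginary eigenvalue satisfies $\xi^*(Q\hat A+\hat A^\top Q)\xi=0$ for every $Q$. So (4) has no solution at $\gamma_*$, and therefore $\|Q_j\|\to\infty$. A limit point $Q_*\ne0$ of $Q_j/\|Q_j\|$ satisfies, at $\gamma_*$,
$$Q_*\hat A+\hat A^\top Q_*=0,\qquad\mathcal D(W^\top Q_*W)\le0 .$$

Write $Lw=\hat Aw+vP$ with $v\in\mathbb R^N$, and let $g=v^\top Q_*w\in V_N$. Then
$$\mathcal D(W^\top Q_*W)=2W^\top Q_*(Lw)'=2P'g' .$$
The polynomial $P$ has $N+1$ simple zeros in $[0,1)$, so $P'$ changes sign at $N$ points of $(0,1)$. Since $P'g'\le0$, the polynomial $g'$ vanishes at all of them. Its degree is at most $N-1$. Hence $g=0$, and so $Q_*v=0$.

It follows that $w(x)^\top Q_*w(y)$ is constant along every pair of solutions of (18). Both solutions tend to $0$, so this polynomial vanishes on $[0,1]^2$. Thus $Q_*=0$, a contradiction. ∎

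*Proof of Theorem 2, part 2.* Take a compact interval in $(\gamma_b,\infty)$ with nonempty interior. The estimates from **P5** used in Lemma 4 hold with a common constant on some open subinterval $\mathcal J$. Indeed, the parameters for which they hold for all $N$ with a given integer constant form a closed set, and Baire's theorem applies. Thus (24) is uniform on $\mathcal J$.

Fix $\gamma_0\in\mathcal J$. We have seen that $\sigma(\omega,\gamma_0)>0$ for $\omega$ near $s_{\max}$. As $\omega\downarrow s_{\min}$, we have $x_3-x_2\to0$, so $\sigma\to-\infty$. Choose $\omega$ with $\sigma(\omega,\gamma_0)=0$.

By (23), $\sigma$ is strictly increasing in $\gamma$. It therefore has opposite signs at any two points $\gamma_1<\gamma_0<\gamma_2$ of $\mathcal J$. By the description of the phases in (24), we may choose $\zeta_N$ continuous on $[\gamma_1,\gamma_2]$ and bounded uniformly in $N$. The unique zero in Lemma 4 is then continuous in $\gamma$. For small $d$ and all large $N$, its real part changes sign. Hence $\hat A$ has an imaginary eigenvalue at some point of $\mathcal J$.

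Let $\mathcal F_N$ be the interior of the set of $\gamma>\gamma_b$ for which no symmetric solution of (4) gives $\mathcal DM_N\le0$. By Lemma 5, $\mathcal F_N$ meets $\mathcal J$ for all large $N$. Thus $\bigcup_{N\ge k}\mathcal F_N$ is open and dense for every $k$. The intersection over $k$ is the required residual set. ∎

## V. Discussions

### A. Extension to Derivative-Free Data

Condition **D3** is used only to replace an integral by a sum. Both this condition and the need to measure $\dot x$ disappear if we identify the sampled system. Write $S=X(\cdot,h)$, and with $\mu$ as in (9) let
$$\hat A_h=\arg\min_A\int|w\circ S-Aw|^2d\mu,\qquad e^{2\beta h}\hat A_h^\top Q\hat A_h-Q=-I,\qquad M_N^h=W^\top QW .$$

**Proposition 2.** Let Assumption 1 hold with $r\ge2n+9$, and fix $h,\kappa>0$. Suppose that **D1** and **D2** hold, with $c$ small enough. Then for all large $N$ the matrix $e^{\beta h}\hat A_h$ is Schur stable, $M_N^h\succ0$, and
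$$e^{2\beta h}\Big(\frac{\partial S}{\partial x}\Big)^{\!\top}(M_N^h\circ S)\frac{\partial S}{\partial x}-M_N^h\preceq-\tfrac12I\quad\text{on }\mathcal X. \tag{25}$$

*Proof.* Constants may now depend on $h$. Since $\mu\ge h\nu$, the minimizer is unique. Put $Ug=e^{\beta h}g\circ S$. For $g\in V_N$, telescoping together with (13), (14) and **D2** gives
$$\|Ug\|_\mu^2-\|g\|_\mu^2=\frac hm\sum_i\big(\psi_i(T)-\psi_i(0)\big)\le-\frac h2\|g\|_\nu^2 .$$
So $\Pi U$ is a strict contraction on $V_N$, which proves Schur stability.

The errors $E_k=(\Pi U)^kx^\alpha-J_Nu_\alpha(kh)$ obey $E_{k+1}=\Pi(UE_k+\varrho_k)$, where
$$\varrho_k=U(J_Nu_\alpha-u_\alpha)(kh)+(u_\alpha-J_Nu_\alpha)(kh+h).$$
As in (12), $\|Ug\|_\mu\le C\|g\|_1$. Hence $\|\varrho_k\|_\mu\le C\varepsilon_N\vartheta^{|\alpha|}e^{-a_0kh}$. Expanding the square and using (13) gives
$$\|E_{k+1}\|_\mu^2-\|E_k\|_\mu^2\le-\frac h4\|E_k\|_\nu^2+CN^{2n+4}\|\varrho_k\|_\mu^2 .$$
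Summation yields (17) with a sum over $k$ in place of the integral. Consequently $M_N^h$ converges uniformly to
$$\sum_{|\alpha|\ge1}\sum_{k\ge0}\nabla u_\alpha(kh)\nabla u_\alpha(kh)^\top\succeq I .$$
For this limit, the left side of (25) telescopes to $-\sum_\alpha\nabla x^\alpha(\nabla x^\alpha)^\top\preceq-I$. The claim follows for large $N$. ∎

### B. Relation to the Geometry of Polynomials

In the coordinate $\theta$, system (18) reads $\dot\theta=-s$. The condition $b<9/8$ says exactly that $s$ is not monotone. Equivalently, the flow expands the metric $d\theta^2=dx^2/(x(1-x))$ somewhere, although it contracts another metric everywhere.

This suggests an interpretation of Theorem 2. Polynomials of degree $N$ resolve an oscillation of temporal frequency $N\omega$ where $s>\omega$. A nonmonotone $s$ creates an isolated resolved interval $(x_1,x_2)$, and (23) is the growth rate of a mode confined to it. We have not proved that $\hat A$ is Hurwitz outside the parameter range of the theorem.

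## VI. Example

Both outcomes can occur for the same system, the same observables and the same uniform distribution. Consider
$$\dot x=-(1-|x|^2)x\quad\text{on}\quad\mathcal X=\{|x|\le R\}\subset\mathbb R^n,\qquad R<1 . \tag{26}$$
This system has the exact analytic Koopman mapping $\phi=x/\sqrt{1-|x|^2}$, with $\dot\phi=-\phi$.

**Proposition 3.** Let $n\ge3$ and $8n^2/(9n^2-4)<R^2<1$, and take $\beta=0$. For all large $N$ the following hold.

1. If $\mu$ is uniform on $\mathcal X$, then $\hat A$ has at least $cN$ eigenvalues with real part at least $c$.
2. If $m\ge CN^{2n}\log(2N/p)$ independent uniform points are used as initial states in (9), and **D2** and **D3** hold, then with probability at least $1-p$ the matrix $\hat A$ is Hurwitz and $M_N$ is a contraction metric on $\mathcal X$.

*Proof.* Part 2 follows from Lemma 1 and Theorem 1.

In part 1, both $L$ and $\Pi$ commute with orthogonal transformations. So $L_N$ preserves the radial elements of $V_N$. These are the polynomials in $y=|x|^2/R^2$ of degree at most $\lfloor N/2\rfloor$ without constant term. The variable $y$ has density proportional to $y^{n/2-1}$ and satisfies $\dot y=2(-y+R^2y^2)$.

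The restriction of $L_N$ is therefore twice the operator of Section IV, with $b=R^{-2}$ and $\gamma=n/2-1$. The condition on $R$ is equivalent to $1<b<9/8$ and $\gamma>\gamma_b$, so Theorem 2 applies. ∎

For $n=3$ the condition is $72/77<R^2<1$. At each such degree, the instability is also present almost surely for all sufficiently large independent samples, by the law of large numbers and continuity of eigenvalues.

## VII. Concluding Remarks

Under the smoothness, scaling and sampling conditions of Theorem 1, the method of [1] is correct without any stability constraint, even though the fitted linear model is inexact. Following trajectories toward the equilibrium makes the least-squares norm a Lyapunov function for the fitted model. The same inequality controls the error over an infinite horizon. Snapshot data need not have this property, and increasing the degree or the number of snapshots need not restore stability.

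We have not determined the least smoothness for which Theorem 1 holds, the effect of measurement noise, or whether the residual set in Theorem 2 has positive Lebesgue measure.

## Appendix: Classical Estimates

- **P1** (*Markov's inequality* [21]) If a convex body contains a ball of radius $\delta$, then every polynomial $g$ of degree at most $N$ satisfies $\sup|\nabla g|\le2N^2\delta^{-1}\sup|g|$ on that body.

- **P2** (*trigonometric approximation* [22]) For a periodic $u\in C^r$, $r\ge2$, the tensor-product de la Vallée-Poussin means of degree at most $k$ in each variable have $C^2$ error at most $Ck^{2-r}\|u\|_{C^r}$. They are linear in $u$ and preserve evenness in each variable.

- **P3** (*Bernstein–Walsh–Siciak* [23]) Let $\mathcal U\subset\mathbb C^n$ be a neighborhood of a compact set $\mathcal X\subset\mathbb R^n$. There are $c,C>0$ such that every bounded holomorphic $u$ on $\mathcal U$ is uniformly within $Ce^{-cN}\sup_{\mathcal U}|u|$ on $\mathcal X$ of a polynomial of degree at most $N$.

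- **P4** (*Bernstein's growth inequality* [22]) A polynomial $g$ of degree $k$ satisfies $|g(x)|\le e^{k|\operatorname{Im}\theta|}\sup_{[0,1]}|g|$ for all complex $x$, where $1-2x=\cos\theta$.

- **P5** (*Jacobi polynomials* [24, Thms. 7.32.2 and 8.21.8]) Fix $\rho\ge0$, and put
$$k(\theta)=\big(\sin\tfrac\theta2\big)^{-\rho-1/2}\big(\cos\tfrac\theta2\big)^{-1/2}.$$
On $(0,\pi)$ we have $|P_N^{(\rho,0)}(\cos\theta)|\le C\min\{N^\rho,\,N^{-1/2}k(\theta)\}$. Uniformly on compact subintervals,
$$\sqrt{\pi N}\,P_N^{(\rho,0)}(\cos\theta)=k(\theta)\cos\Big(N\theta+\frac{\rho+1}2\theta-\frac{(2\rho+1)\pi}4\Big)+O(1/N).$$
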